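\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\gopt}{\overline{\boldsymbol{g}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\re}{\mathfrak{R}}
\newcommand{\im}{\mathfrak{I}}
\newcommand{\Qr}{Q_{\mathrm{rec}}}

\begin{document}

\title{A Least-Squares Proof of the Convergence Bound for Complex-Valued Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short proof of the convergence theorem of Yu, Liu, and Chen for federated learning (FL) in which users may upload only the real or the imaginary part of a model. Earlier proofs of such bounds derive a formula for the aggregation error and then estimate its norm. We do neither. The usual quadratic upper bound on the loss is, up to a constant, a sum of squares, and the server's step minimizes the sum of those squares that correspond to received data. Each remaining square has a bounded cost, so the theorem follows by counting them, with the original constants. The printed statement needs two corrections: one exponent is misprinted, and the rate factor $A$ must be at most one. We show by examples that neither correction can be omitted. For $A>1$, the same proof gives a valid replacement bound.
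\end{abstract}

\section{Introduction}
Indoor positioning from channel state information relies on complex-valued data that users may wish to keep private. For this task, Yu, Liu, and Chen \cite{yu} train a complex-valued neural network by federated learning (FL), and they save bandwidth by letting a user withhold the real or the imaginary part of its model. The server averages whatever arrives. Its step is therefore biased and is normalized by two random counts. The main theorem of \cite{yu} bounds the expected optimality gap in terms of the expected amount of withheld data.

Several works contain closely related arguments. In \cite[Lemma~2.1 and Sec.~3.1]{fs}, Friedlander and Schmidt treated a subsample mean as a gradient with an error. They wrote the error as a difference of two reweighted sums and bounded it by the triangle inequality. The authors of \cite[Theorem~1]{chen} obtained the real-valued form of the theorem considered here, for FL with packet errors. In \cite{as}, Ajalloeian and Stich gave a concise analysis that applies once the bias of the gradient has been bounded. In \cite{wx}, Wang and Xu observed that ignoring a user is the same as substituting the received mean for its update, which gives a convenient formula for the error. Recent work such as \cite{whjp} analyzes the different model in which a fixed number of users is sampled. The arguments in \cite{yu,fs,chen,as,wx} all pass through an error vector and a bound on its norm.

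We show that this step can be bypassed. The contributions are the following.
\begin{itemize}
\item We prove the bound of \cite{yu} by viewing aggregation as a least-squares fit to the received data. One scalar comparison replaces the analysis of the error vector. It treats real and imaginary parts together and needs no independence between users.
\item We settle the form in which the theorem is true, since it is false exactly as printed. The numerator $1-A^{t-1}$ in \cite[Theorem~1]{yu} must be $1-A^{t}$, as it is in the proof and the discussion there. That proof also uses $A\le1$ without stating it. We give counterexamples for both points and a bound that holds when $A>1$.
\end{itemize}
The other ingredients are classical: the descent lemma \cite{nesterov} and Polyak's gradient inequality \cite{polyak,kns}. Comparing a least-squares minimizer with a competitor is also a standard device. We claim only its use to shorten this proof.

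Section~II fixes the model. Section~III states the theorem and compares the proofs, Section~IV contains the counterexamples, and Section~V concludes. The proof itself is in the Appendix.

\section{System Model and Problem Formulation}
We regard $\mathbb{C}^n$ as a real Euclidean space with $\langle\ba,\bz\rangle=\re(\ba^{H}\bz)$, where $\re$ and $\im$ denote real and imaginary parts. Gradients are taken in this space, so that $\nabla=\partial/\partial\re(\bg)+i\,\partial/\partial\im(\bg)$.

\subsection{Global Model Update}
At iteration $t$, the server holds a model $\bg_t\in\mathbb{C}^n$ and user $u\in\{1,\dots,U\}$ holds a batch $\mathcal{B}_u^t$. List the $N=\sum_u|\mathcal{B}_u^t|$ samples in any order, and let $\bv_k^t$ be the gradient at $\bg_t$ of the loss of sample $k$. As in the analysis of \cite{yu}, the total loss is one fixed function $J:\mathbb{C}^n\to\mathbb{R}$, and
\begin{equation}\label{eq:mean}
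\nabla J(\bg_t)=\frac1N\sum_{k=1}^N\bv_k^t .
\end{equation}

The indicators $r_u^t,m_u^t\in\{0,1\}$ equal one when user $u$ sends its real part and its imaginary part, respectively. For a sample $k$ of user $u$, we call $\re(\bv_k^t)$ \emph{received} if $r_u^t=1$, and we call $\im(\bv_k^t)$ \emph{received} if $m_u^t=1$. With learning rate $\eta$, the update \cite[Eq.~(17)]{yu} is
\begin{equation}\label{eq:update}
\bg_{t+1}=\bg_t-\eta\,\bd_t ,
\end{equation}
where $\re(\bd_t)$ is the mean of the received real parts and $\im(\bd_t)$ is the mean of the received imaginary parts. An empty mean, which is undefined in \cite{yu}, is taken to be zero.

\subsection{Problem Formulation}
Of the $2N$ parts, the number that are not received is
\begin{equation}
M_t=2N-\sum_{u=1}^U|\mathcal{B}_u^t|\left(r_u^t+m_u^t\right).
\end{equation}
The constant $E$ of \cite{yu} is the expectation of $M_t$ over the indicators. It is computed there with $\bg_t$ held fixed and has the same value at every iteration. We need only
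\begin{equation}\label{eq:E}
\Ex\left(M_t\mid\bg_t\right)\le E\qquad(t\ge1).
\end{equation}
The problem is to bound the expectation of $\Delta_t=J(\bg_t)-J(\gopt)$, where $\gopt$ minimizes $J$ and $\Ex(\Delta_1)$ is finite.

\section{Convergence Analysis}

\subsection{Assumptions and Main Theorem}
We work under the four assumptions of \cite{yu}. The first is worded there as complex differentiability of $J$ and $\nabla J$. A real-valued holomorphic function is constant, so differentiability has to be understood in the real sense. We require it of $J$ only.

\begin{assumption}\label{as:diff}
$J$ is differentiable as a function of $\re(\bg)$ and $\im(\bg)$.
\end{assumption}
\begin{assumption}\label{as:lip}
There is a constant $Z>0$ such that $\|\nabla J(\bg+\bh)-\nabla J(\bg)\|\le Z\|\bh\|$ for all $\bg,\bh$.
\end{assumption}
\begin{assumption}\label{as:convex}
There is a constant $\mu>0$ such that, for all $\bg,\bh$,
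\begin{equation}\label{eq:convex}
J(\bg+\bh)\ge J(\bg)+\langle\nabla J(\bg),\bh\rangle+\frac{\mu}{2}\|\bh\|^2 .
\end{equation}
\end{assumption}
\begin{assumption}\label{as:growth}
There are constants $\zeta_1,\zeta_2\ge0$ such that, for all $k$ and $t$, both $\|\re(\bv_k^t)\|^2$ and $\|\im(\bv_k^t)\|^2$ are at most $\zeta_1+\zeta_2\|\nabla J(\bg_t)\|^2$.
\end{assumption}

\begin{theorem}\label{th:main}
In the model of Section~II, let Assumptions~\ref{as:diff}--\ref{as:growth} hold and let $\eta=1/Z$. Put $\rho=4\zeta_2E/N$ and
\begin{equation}
A=1-\frac{\mu}{Z}+\frac{4\mu\zeta_2E}{NZ}=1-(1-\rho)\frac{\mu}{Z}.
\end{equation}
If $A\le1$, then for every $t\ge1$,
\begin{equation}\label{eq:main}
\Ex(\Delta_{t+1})\le A^t\,\Ex(\Delta_1)+\frac{1-A^t}{1-A}\cdot\frac{2\zeta_1E}{ZN},
\end{equation}
where $(1-A^t)/(1-A)$ means $t$ when $A=1$. If $A>1$, then \eqref{eq:main} holds with $\rho$ in place of $A$.
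\end{theorem}
\begin{proof}
The argument is given in Appendix~A.
\end{proof}

Inequality \eqref{eq:main} is the conclusion of the appendix of \cite{yu}, with the same constants. The condition $A\le1$ is equivalent to $\rho\le1$. It enters that appendix where a lower bound on $\|\nabla J(\bg_t)\|^2$ is multiplied by $-(1-\rho)/(2Z)$, and it includes every case in which $A^t$ stays bounded. Its strict form appears as a condition for convergence in \cite[Proposition~1]{chen}.

The result of \cite{yu} for complete uploads is a special case.

\begin{lemma}
If, in Theorem~\ref{th:main}, every user always sends both parts, then $\Ex(\Delta_{t+1})\le(1-\mu/Z)^t\,\Ex(\Delta_1)$.
\end{lemma}
\begin{proof}
Here $M_t=0$, so we may take $E=0$ in \eqref{eq:main}.
\end{proof}

\subsection{Comparison with Earlier Proofs}
The proof in \cite{yu} has sixteen displays, nine of which estimate the error vector $\boldsymbol{o}=\nabla J(\bg_t)-\bd_t$. The shortest route that we know from the literature combines \cite[Sec.~3.1]{fs} with the recursion in \cite{as}. Between the descent lemma and Polyak's inequality, that route has four steps:
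\begin{enumerate}
\item rewrite the descent bound in terms of $\boldsymbol{o}$;
\item derive a formula for each part of $\boldsymbol{o}$ in terms of the sample gradients;
\item estimate its squared norm, which gives a bound quadratic in the missing fraction;
\item weaken the two quadratic bounds to linear ones and add them, so that $E$ appears.
\end{enumerate}
The substitution of \cite{wx} shortens step~2, and Jensen's inequality can then merge steps~3 and~4. That variant is the closest to ours in length, but it still computes the error vector and bounds its norm.

Our proof replaces these steps by the expansion \eqref{eq:Q} and the comparison \eqref{eq:compare}. It uses only two properties of a mean: it minimizes the sum of squared distances, and it lies in any ball that contains the points. The random denominators never appear. The bound is linear in $M_t$ from the start, because $M_t$ counts terms of a sum. In exchange, we do not obtain the quadratic estimate of \cite{fs}, which is sharper than the theorem requires.

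\section{Necessity of the Corrections}
In all examples, $n=1$, the model is $g=x+iy$, $Z=\eta=1$, and the minimizer is $0$. Every part is sent unless stated otherwise, and random choices are independent across iterations.

\subsection{The Exponent}
Two users hold one sample each, with losses $\frac12|g-1|^2$ and $\frac12|g+1|^2$. Then $J(g)=\frac12|g|^2+\frac12$ and $\mu=1$. Since $(x\pm1)^2\le2+2x^2$, Assumption~\ref{as:growth} holds with $\zeta_1=\zeta_2=2$. Let user~2 withhold its real part with probability $1/8$, so that $E=1/8$ and $A=1/2$.

Start from $g_1=0$. Then $g_2=1$ with probability $1/8$ and $g_2=0$ otherwise, so $\Ex(\Delta_2)=1/16$. With the printed numerator $1-A^{t-1}$, the bound at $t=1$ would be zero.

\subsection{The Condition $A\le1$}
Let $0<\mu\le1$, and give sample $k$ the loss $\frac12(c_kx^2+\mu y^2)$, where the real numbers $c_k$ have mean one. Then $J(g)=\frac12(x^2+\mu y^2)$, and the assumptions hold with $\zeta_1=0$ and any $\zeta_2\ge\max_kc_k^2$. Start from $g_1=1$, so that all iterates are real. With either exponent, \eqref{eq:main} would read $\Ex(\Delta_{t+1})\le A^t\Delta_1$.

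First, take three users with one sample each and $(c_1,c_2,c_3)=(3,0,0)$, and let only user~1 send its real part. With $\zeta_2=9$ and $\mu=1/23$, we have $E=2$, $\rho=24$, and $A=2$. However, $g_{t+1}=-2g_t$, so $\Delta_{t+1}=4^t\Delta_1$. The bound thus fails even for convex sample losses and a deterministic schedule.

Second, it can fail at any prescribed value $\rho_0>1$ of $\rho$. Choose $N\ge3$ so large that $c=N/(N-2)$ satisfies $c^2\le\rho_0$. User~1 holds $N-1$ samples with $c_k=c$, and user~2 holds one sample with $c_k=-c$. This is allowed because only $J$ must be convex. Let user~1 withhold its real part with probability $1/4$, and take $\zeta_2=\rho_0N/(N-1)\ge c^2$. Then $E=(N-1)/4$ and $\rho=\rho_0$. The next iterate is $(1+c)g_t$ with probability $1/4$ and zero otherwise, so
\begin{equation}
\Ex(\Delta_{t+1})=\left(\frac{(1+c)^2}{4}\right)^{t}\Delta_1 .
\end{equation}
The factor $(1+c)^2/4$ exceeds one and does not depend on $\mu$. It therefore exceeds $A=1+\mu(\rho_0-1)$ for small $\mu$. Hence the threshold $\rho=1$ cannot be raised.

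\section{Conclusion}
The convergence bound for FL with separate real and imaginary uploads follows from the fact that the server solves a least-squares problem with some terms omitted. Each omitted term adds a bounded amount to the loss bound, which explains why only the expected number of omissions matters. The argument gives the bound of \cite{yu}, with its exponent corrected, whenever $A\le1$. For $A>1$, where that bound can fail, it gives the factor $4\zeta_2E/N$ instead.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Theorem~\ref{th:main}}
We use two textbook consequences of Assumptions~\ref{as:diff}--\ref{as:convex}, whose derivations are recalled in Appendix~B:
\begin{gather}
J(\bg+\bh)\le J(\bg)+\langle\nabla J(\bg),\bh\rangle+\frac Z2\|\bh\|^2,\label{eq:descent}\\
\frac{\|\nabla J(\bg)\|^2}{2Z}\le J(\bg)-J(\gopt)\le\frac{\|\nabla J(\bg)\|^2}{2\mu}.\label{eq:gap}
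\end{gather}
In particular, $\mu\le Z$, and hence $A\ge0$.

Fix $t$ and drop it from $\bv_k^t$ and $\bd_t$. Write $\bv=\nabla J(\bg_t)$ and $G=(\zeta_1+\zeta_2\|\bv\|^2)^{1/2}$. For $\bz\in\mathbb{C}^n$, let
\begin{equation}\label{eq:Q}
\begin{split}
Q(\bz)&=\sum_{k=1}^N\Big(\|\re(\bv_k-\bz)\|^2+\|\im(\bv_k-\bz)\|^2\Big)\\
&=Q(\bzero)-2N\langle\bv,\bz\rangle+N\|\bz\|^2,
\end{split}
\end{equation}
where the second line uses \eqref{eq:mean}. Of these $2N$ squares, let $\Qr$ be the sum of those that belong to received parts.

A mean minimizes the sum of squared distances, so $\bd$ minimizes $\Qr$. At $\bz=\bd$, each of the other $M_t$ squares is at most $(2G)^2$. Indeed, by Assumption~\ref{as:growth}, all parts of the $\bv_k$ have norm at most $G$, and hence so do the means $\re(\bd)$ and $\im(\bd)$. Therefore
\begin{equation}\label{eq:compare}
Q(\bd)-4G^2M_t\le\Qr(\bd)\le\Qr(\bv)\le Q(\bv).
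\end{equation}
Apply \eqref{eq:descent} with $\bh=-\bd/Z$, and then use \eqref{eq:compare} and $Q(\bv)-Q(\bzero)=-N\|\bv\|^2$:
\begin{equation}\label{eq:step}
\Delta_{t+1}-\Delta_t\le\frac{Q(\bd)-Q(\bzero)}{2ZN}
\le-\frac{\|\bv\|^2}{2Z}+\frac{2G^2M_t}{ZN}.
\end{equation}
Since $\bv$ and $G$ are determined by $\bg_t$, condition \eqref{eq:E} gives
\begin{equation}\label{eq:rec}
\Ex(\Delta_{t+1}\mid\bg_t)\le\Delta_t-(1-\rho)\frac{\|\bv\|^2}{2Z}+\frac{2\zeta_1E}{ZN}.
\end{equation}
If $\rho\le1$, the inequality $\|\bv\|^2\ge2\mu\Delta_t$ from \eqref{eq:gap} shows that the first two terms on the right total at most $A\Delta_t$. If $\rho>1$, the inequality $\|\bv\|^2\le2Z\Delta_t$ shows that they total at most $\rho\Delta_t$. Taking expectations and iterating from $t=1$ proves both assertions.\hfill$\square$

\subsection{The Standard Facts Used}
For \eqref{eq:descent}, the difference $J(\bg+\bh)-J(\bg)-\langle\nabla J(\bg),\bh\rangle$ equals
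\[
\int_0^1\langle\nabla J(\bg+s\bh)-\nabla J(\bg),\bh\rangle\,ds\le\int_0^1Zs\|\bh\|^2\,ds .
\]
The left and right inequalities of \eqref{eq:gap} result from minimizing over $\bh$ both sides of \eqref{eq:descent} and of \eqref{eq:convex}, respectively. Both are used in \cite{fs}.

Finally, if the real vectors $\ba_1,\dots,\ba_p$ have mean $\overline{\ba}$, then for every real $\bz$,
\[
\sum_{j=1}^p\|\ba_j-\bz\|^2=\sum_{j=1}^p\|\ba_j-\overline{\ba}\|^2+p\,\|\bz-\overline{\ba}\|^2 ,
\]
so the mean minimizes the left side. If no real part, or no imaginary part, is received, then $\Qr$ does not depend on that part of its argument, and $\bd$ is still a minimizer.

\end{document}
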